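# Calibrated and Adaptive Bayesian Copula Estimation from Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a nonparametric prior on copulas, the iterated Dirichlet tree (I-D tree), and study its posterior under the exact rank likelihood. The construction starts from any prior on positive copula densities and does not depend on the sample size $n$. In every dimension, and for every possible data set, a posterior draw can be coupled with a Bayesian bootstrap copula up to a uniform error $o(n^{-1/2})$. This gives a functional Bernstein–von Mises theorem and asymptotically exact credible bands when the marginals are unknown. With one default starting prior, the same posterior estimates positive copula densities of every Hölder smoothness at the minimax rate, up to logarithms. It also attains the rate $n^{-1/3}$, up to logarithms and in every dimension, on a class containing the Gaussian, Student's t and Clayton copulas.

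KEY WORDS: copula, Pólya tree, rank likelihood, Bernstein–von Mises theorem, Bayesian bootstrap, adaptation

## 1. INTRODUCTION

A distribution with continuous marginals separates into those marginals and a unique copula (Sklar 1959). The law of the coordinatewise ranks of a sample depends on the copula alone. Conditioning a copula prior on the ranks therefore gives a true posterior that needs no model for the marginals (Hoff 2007).

One would like such a posterior to live on proper copulas, to learn a density of unknown smoothness at the best rate, and to report the right uncertainty. In this article we show that one posterior can do all three. We use the two operations behind the Dirichlet-based Pólya tree (D-P tree) of Ning and Shephard (2017): Dirichlet reweighting on a partition, and transformation of the marginals to uniforms. They suggest the second as a correction applied after updating. We place it inside the prior and alternate the two operations a random number of times.

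The resulting prior dominates a fixed multiple of its own image under one further reweighting. This inequality lets us control the posterior without expanding the rank likelihood. It yields a coupling with the Bayesian bootstrap for every data set (Theorem 1), and hence a Bernstein–von Mises theorem that does not even require the true copula to have a density (Theorem 2). It also supplies the control of the unobserved marginals needed for adaptive density estimation (Theorem 3).

Earlier nonparametric priors for copulas include those of Guillotte and Perron (2012) and Wu, Wang and Walker (2014). For Gaussian copulas, Hoff, Niu and Wellner (2014) proved local asymptotic normality of the rank likelihood, and Segers, van den Akker and Werker (2014) constructed efficient rank estimators. Rank posteriors are known to be consistent in Gaussian copula factor models (Murray et al. 2013) and in deep latent-variable copulas (Feldman and Gu 2026). Liu (2026) proves consistency of a pseudo-posterior over compact parameter sets. We know of no earlier contraction rate or functional Bernstein–von Mises theorem for a nonparametric copula prior under the rank likelihood.

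For directly observed data, functional Bernstein–von Mises theorems were proved by Lo (1987), Castillo and Nickl (2014) and Castillo (2017). Ray (2017) and Castillo and Mismer (2021) combined them with adaptation in one dimension. Yiu et al. (2023) calibrate individual functionals by post-processing a posterior with the Bayesian bootstrap. No post-processing is used here.

Several of our devices are borrowed. Random cut points come from Paddock et al. (2003), the separate treatment of low frequencies from Ray (2017), and the latent gamma variable from James, Lijoi and Prünster (2009). Awaya and Ma (2024) compose tree transformations for boosting. Comparing a model with a slightly larger one is familiar from spike-and-slab priors (Hoffmann, Rousseau and Schmidt-Hieber 2015). The density proof uses prior mass bounds as in Ghosal, Ghosh and van der Vaart (2000) and Scheffé sets as in Devroye and Lugosi (2001).

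The results are asymptotic and concern the exact posterior in a fixed dimension $d\ge2$. Section 2 sets notation and reviews the D-P tree. Section 3 defines the new prior, and Section 4 states its properties. Section 5 discusses ties, dimension and computation, and Section 6 concludes. Proofs are in the Appendix.

## 2. THE D-P TREE PRIOR ON COPULAS

### 2.1 The Rank Likelihood

Let $I=[0,1]^d$. A *box* is a product of intervals, and a *slab* is a box that restricts only one coordinate. A *warp* is a coordinatewise increasing homeomorphism of $I$. For probability measures, $\|\cdot\|_\infty$ is the supremum distance between distribution functions.

Let $\mathcal P$ be the set of probability measures on $I$ with an almost everywhere positive density. For $P\in\mathcal P$, the marginal distribution functions form a warp $F_P$. The image of $P$ under $F_P$ is its copula, $\operatorname{Cop}(P)\in\mathcal P$. For a bounded positive function $w$, write $P(w)=\int w\,dP$, and let $P[w]$ have density $w/P(w)$ with respect to $P$.

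We observe i.i.d. vectors $X_1,\dots,X_n$ with unknown continuous marginals and copula $C_0$. Let $R=(R_{ij})$ be their matrix of coordinatewise ranks, and let $\Omega_R\subset I^n$ be the set of samples with these ranks. The rank likelihood $L_R(P)=P^n(\Omega_R)$ is unchanged when $P$ is moved by a warp. A prior $\Pi$ on copulas has posterior
$$\Pi(dC\mid R)\propto L_R(C)\,\Pi(dC).$$

### 2.2 Ning and Shephard's D-P Tree

The D-P tree splits each dyadic cube into $2^d$ children and divides its mass by an independent Dirichlet vector. Ning and Shephard (2017) show that it is conjugate. For known marginals, they prove total variation consistency at continuously differentiable bivariate densities when the depth grows slowly with $n$.

Their discussion leaves three difficulties. Posterior draws are not copulas, unknown marginals are replaced by point estimates, and the data become sparse as $d$ grows.

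There is also a conflict between smoothing and calibration. For a $\beta$-Hölder density with $\beta\le1$, a histogram of mesh $h$ can bias the distribution function by order $h^{1+\beta}$. At the optimal mesh $h=n^{-1/(2\beta+d)}$, this is not $o(n^{-1/2})$ for any $d\ge2$. A prior must therefore be able to correct thin boxes without refining the whole partition.

## 3. OUR APPROACH: THE ITERATED DIRICHLET TREE

### 3.1 The Iterated Dirichlet Tree (I-D Tree)

A grid of *shape* $k=(k_1,\dots,k_d)\in\{1,2,\dots\}^d$ has $k_j-1$ cut points on axis $j$, and so has $|k|=\prod_jk_j$ cells.

**Definition 1.** A *round of shape $k$*, applied to a copula $C\in\mathcal P$, draws independent uniform cut points and then cell masses $(\mu_B)\sim\text{Dirichlet}(1,\dots,1)$. It returns the copula of $\sum_B\mu_B\,C(\cdot\mid B)$. We denote this Markov kernel by $\mathcal K_k$.

**Definition 2.** Put $\alpha_m=\exp(2^{m/4})$, $\eta_m=\alpha_m^{-1/4}$ and $\gamma_m=2^{m^2}$. For each level $m\ge1$, draw independently:

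- on each axis, for $i=1,\dots,2^m-1$, a cut point with density proportional to $\exp(-\gamma_m|t-i2^{-m}|)$ on $[0,1]$;
- for each cell $B$ of the resulting grid, indexed by its position, a value $v_B$ from the gamma law with shape and rate $\alpha_m$, conditioned on $|\log v_B|\le\eta_m$.

Let $w_m=v_B$ on $B$. The *tree multiplier* is $w_\infty=\prod_mw_m$.

The product converges uniformly, and $|\log w_\infty|\le\eta:=\sum_m\eta_m<\infty$.

Let $\lambda_k=(8d)^{-|k|}$ and $\bar\lambda=\sum_k\lambda_k$. Since $|k|\ge1+\sum_j(k_j-1)$,
$$\bar\lambda\le\sum_k2^{|k|}\lambda_k\le\frac1{4d}\Big(1-\frac1{4d}\Big)^{-d}\le\frac16.\tag{1}$$

**Definition 3.** Let $\Pi_0$ be any prior on the copulas in $\mathcal P$. The *I-D tree prior* $\Pi$ started from $\Pi_0$ is generated as follows.

1. Draw a copula from $\Pi_0$.
2. With probability $\lambda_k$, apply a round of shape $k$ and repeat this step. With probability $1-\bar\lambda$, stop. Call the result $C'$ and its law $\Pi_1$.
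3. Draw an independent tree multiplier and return $C=\operatorname{Cop}(C'[w_\infty])$.

Every draw is an absolutely continuous copula. The starting prior may be parametric, a Gaussian copula mixture, or a D-P tree with normalized marginals.

### 3.2 Renewal and Posterior Updating

The following property takes the place of conjugacy.

**Proposition 1 (Renewal).** For every shape $k$ and every measurable $\Psi\ge0$,
$$\int\Psi\,d\Pi_1\ge\lambda_k\int\mathcal K_k\Psi\,d\Pi_1.$$

*Proof.* With $\mathcal K=\sum_k\lambda_k\mathcal K_k$, we have $\Pi_1=(1-\bar\lambda)\sum_{i\ge0}\Pi_0\mathcal K^i=(1-\bar\lambda)\Pi_0+\Pi_1\mathcal K$. ∎

Thus the posterior cannot favor copulas whose likelihood would be greatly improved by one more round. This removes bias on thin boxes. The tree multiplier supplies the correct variability on coarse cells.

### 3.3 A Default Starting Prior

Divide $I$ into $J^d$ congruent cubes. A function has *type* $(r,J)$ if on each cube it is a linear combination of the rescaled tensor Bernstein basis polynomials of degree $r$. Such a function lies between its smallest and largest coefficients.

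**Definition 4.** Draw $r\ge0$ and $J\ge1$ with probability proportional to $\exp(-e^r-J^d)$. Let $g$ have type $(r,J)$ and independent standard exponential coefficients. The *default starting prior* is the law of the copula of the density $g/\int g$.

The case $r=0$ is a Dirichlet histogram, and $J=1$ is a random Bernstein polynomial (Petrone 1999).

## 4. PROPERTIES OF THE I-D TREE

### 4.1 Equivalence to the Bayesian Bootstrap

Given positive weights $W_1,\dots,W_n$ summing to one, divide axis $j$ into intervals of lengths $W_i$, arranged in the order of the ranks $R_{ij}$. Spread mass $W_i$ uniformly over the product of the $d$ intervals of observation $i$. The result is a copula.

Equal weights give the empirical checkerboard copula $\hat C_n$. Weights $W\sim\text{Dirichlet}(1,\dots,1)$ give the *Bayesian bootstrap copula* $C^*$ (cf. Rubin 1981).

**Theorem 1 (Equivalence to the Bayesian bootstrap).** There are constants $K$ and $n_0$, depending only on $d$, with the following property. For every starting prior, every $n\ge n_0$ and every rank matrix $R$, one can couple $C\sim\Pi(\cdot\mid R)$ with $C^*$ so that
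$$\Pr\Big(\|C-C^*\|_\infty>\frac K{\sqrt n\,\log n}\Big)\le n^{-1/3}.$$

The theorem assumes nothing about how the data were generated.

### 4.2 Calibration of the Posterior

Let $\mathbb B$ be the centered Gaussian process with covariance $C_0(u\wedge v)-C_0(u)C_0(v)$. Put
$$\mathbb G(u)=\mathbb B(u)-\sum_j\partial_jC_0(u)\,\mathbb B(1,\dots,1,u_j,1,\dots,1),$$
where the $j$th term is zero if $u_j\in\{0,1\}$. Under the condition below, $\mathbb G$ is the weak limit of $\sqrt n(\hat C_n-C_0)$ (Segers 2012).

**Theorem 2 (Bernstein–von Mises).** Suppose each $\partial_jC_0$ exists and is continuous on $\{u\in I:0<u_j<1\}$. For every starting prior, the posterior law of $\sqrt n(C-\hat C_n)$ converges weakly in the supremum norm, in probability, to the law of $\mathbb G$.

If $\mathbb G$ is not identically zero, $0<p<1$, and $q_n$ is the posterior $p$-quantile of $\|C-\hat C_n\|_\infty$, then
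$$\Pr(\|C_0-\hat C_n\|_\infty\le q_n)\to p.$$

The posterior thus reproduces the terms caused by the unknown marginals. Ning and Shephard viewed some loss of efficiency as the price of smoothing. Theorem 2 shows that no first-order loss relative to the empirical copula is necessary.

### 4.3 Contraction of the Posterior Density

Suppose $C_0$ has density $c_0$. Define
$$\omega(\delta)=\sup_T\int(c_0-c_0\circ T)_+,$$
where the supremum is over absolutely continuous warps that move no coordinate by more than $\delta$.

**Theorem 3 (Oracle rate).** Use the default starting prior, and fix $r_0\ge0$ and $\Lambda\ge1$. For each $n$, let $f_n\propto g_ne^{h_n}$ be any probability density such that

- $g_n$ has type $(r_0,J_n)$ and coefficients in $[1/\Lambda,\Lambda]$;
- $h_n=\sum_{i\le N_n}\theta_i1_{A_i}$ for boxes $A_i$, with $\sum_i|\theta_i|1_{A_i}\le b_n$.

Put
$$\varepsilon_n^2=\mathrm{KL}(c_0\|f_n)+\frac{J_n^d+N_n(1+b_n)}n.$$
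Then, for a constant $K$ depending only on $d$, the density $c$ of $C$ satisfies
$$\Pi\Big(\|c-c_0\|_1>\varepsilon_n(\log n)^K+K\omega\big(K\sqrt{\log n/n}\big)\ \Big|\ R\Big)\to0\quad\text{in probability}.$$

**Proposition 2 (Rates for specific copulas).** Up to powers of $\log n$, the posterior of Theorem 3 contracts in $L_1$ at the following rates.

1. If $c_0$ is positive and $\beta$-Hölder on $I$, for any $\beta>0$, the rate is $n^{-\beta/(2\beta+d)}$.
2. Write $\log c_0(u)=\psi(y)$, where $y_j=\log\{u_j/(1-u_j)\}$. Suppose $\psi$ and its mixed derivatives of order at most one in each variable are continuous and grow at most polynomially. Then the rate is $n^{-1/3}$. This covers all nonsingular Gaussian and Student's t copulas, and all Clayton copulas with positive parameter.

Both exponents are minimax optimal, even with known marginals. The usual Assouad construction for Hölder densities gives copula densities when its bumps are products of univariate functions with integral zero. The second class contains all positive $d$ times continuously differentiable copula densities, for which the exponent is $d/(2d+d)=1/3$.

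## 5. DISCUSSION

### 5.1 Estimation with Arbitrary Marginals

With ties, Hoff's (2007) extended rank likelihood replaces $\Omega_R$ by the set of $u$ such that $u_{ij}<u_{lj}$ whenever $X_{ij}<X_{lj}$. The resulting posterior is a mixture of rank posteriors over the ways of breaking ties. Theorem 1 applies to all of them.

**Proposition 3 (Root-$n$ contraction).** Let the $X_i$ be i.i.d. with any distribution function $H$, with marginals $F_1,\dots,F_d$. For every starting prior and every $a_n\to\infty$, the extended rank posterior probability of
$$\sup_x|C(F_1(x_1),\dots,F_d(x_d))-H(x)|>a_n/\sqrt n$$
tends to zero in expectation, uniformly in $H$.

This includes singular copulas and discrete data, however badly the starting prior is misspecified.

### 5.2 Higher Dimension

Theorems 1 and 2 impose no relation between smoothness and dimension. The exponent $1/3$ is also free of $d$, although the logarithmic factor is not. It comes from approximation by boxes of all aspect ratios, which gives the same exponent in regression (Fang, Guntuboyina and Sen 2021).

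### 5.3 Computation

The I-D tree is not conjugate, and we prove no guarantee for a sampling algorithm. Its constants were chosen to shorten the proofs, and the resulting $n_0$ is very large.

## 6. CONCLUSION

One prior on proper copulas, updated by the ranks alone, gives calibrated inference for the copula and nearly optimal adaptive estimation of its density in every dimension. The calibration can be added to any prior on positive copula densities. Efficient sampling, sharp logarithmic factors, and credible sets for the density itself remain open.

# APPENDIX

## A. RESULTS USED

**(A1)** If a class of sets picks out at most $N$ subsets of any $2n$ points, the empirical measure of an i.i.d. $n$-sample deviates from the true measure by more than $\rho$ on the class with probability at most $4Ne^{-n\rho^2/8}$ (Vapnik and Chervonenkis 1971).

**(A2)** Consider an existential formula over the reals with $a$ quantified variables, $\ell$ free variables, and $m\ge2$ polynomials of degree at most $\delta\ge2$. It is equivalent to a quantifier-free formula involving $(m\delta)^{O(a\ell)}$ polynomials of degree $\delta^{O(a)}$ (Basu, Pollack and Roy 2006, Theorem 14.16).

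**(A3)** A family of $m$ polynomials of degree at most $\delta$ in $\ell$ variables has at most $(8e\delta m)^\ell$ sign patterns (Warren's bound; see Goldberg and Jerrum 1995).

**(A4)** Let $H_n$ and $H_n^*$ be the empirical and Bayesian bootstrap distribution functions of a sample from $C_0$. Conditionally on the sample, $\sqrt n(H_n^*-H_n)$ converges weakly in probability to $\mathbb B$. Such convergence passes through Hadamard differentiable maps (van der Vaart and Wellner 1996, Theorems 3.6.13 and 3.9.11).

**(A5)** Let $\Phi(H)=H(F_1^-,\dots,F_d^-)$, where $F_j^-$ are the marginal quantile functions of a distribution on $(0,1]^d$. Under the condition of Theorem 2, $\Phi$ is Hadamard differentiable at $C_0$, tangentially to continuous functions that vanish at $(1,\dots,1)$ and on the lower faces. Its derivative maps $\mathbb B$ to $\mathbb G$ (Bücher and Volgushev 2013, Theorem 2.4).

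## B. PROOFS

Throughout, $K$ is a constant depending only on $d$ that may change between occurrences, and $n$ is large. In B.1–B.4, how large depends only on $d$.

### B.1 Preliminaries

**Lemma 1.**

(a) Let $P\in\mathcal P$. Let $Q$ be any probability measure on $I$, and let $C_Q$ be a copula with $Q([0,x])=C_Q(F_Q(x))$. Then $\|\operatorname{Cop}(P)-C_Q\|_\infty\le(d+1)\|P-Q\|_\infty$.

(b) If $T$ is an absolutely continuous warp with $\|T-\mathrm{id}\|_\infty\le\delta$, then
$$\Big\|c_0-(c_0\circ T)\prod_jT_j'\Big\|_1\le2\omega(\delta)+\sum_j\|T_j'-1\|_1.$$

(c) If $Q\in\mathcal P$ has density $q$ and $\|F_Q-\mathrm{id}\|_\infty\le\delta$, the density of $\operatorname{Cop}(Q)$ is within $(d+1)\|q-c_0\|_1+2\omega(\delta)$ of $c_0$ in $L_1$.

*Proof.* For (a), evaluate both copulas at $F_P(x)$ and use that $C_Q$ is 1-Lipschitz in each coordinate.

For (b), both functions are probability densities, so the norm is twice the integral of the positive part. That part is at most
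$$(c_0-c_0\circ T)_++c_0\sum_j(1-T_j')_+.$$
Now integrate, using the uniform marginals of $c_0$.

For (c), a change of variables shows that the distance equals $\|q-(c_0\circ F_Q)\prod_jF_{Q,j}'\|_1$. Apply (b) and $\|F_{Q,j}'-1\|_1\le\|q-c_0\|_1$. ∎

**Truncation.** Let $M=\lfloor3\log_2\log n\rfloor$ and $w=\prod_{m\le2M}w_m$. These levels have $\kappa<2^{2M+1}$ cut points per axis in total. Their common refinement has $D=(\kappa+1)^d\le K(\log n)^{6d}$ cells, and they carry at most $2D$ values. Directly from Definition 2:

- $\alpha_M^{1/2}$ and $\gamma_M2^{-M}$ grow faster than every power of $\log n$;
- $\alpha_M$ and $\gamma_{2M}$ are $n^{o(1)}$;
- $\sum_{m>2M}\eta_m\le n^{-2}$.

The density ratio of $C'[w_\infty]$ to $C'[w]$ therefore lies within $e^{\pm2n^{-2}}$. Replacing $w_\infty$ by $w$ in the likelihood changes the posterior of the underlying variables by at most $K/n$ in total variation. By Lemma 1(a), the two copulas differ by at most $Kn^{-2}$ in $\|\cdot\|_\infty$. It suffices to prove Theorem 1 for $w$. We also use $w$ for Theorem 3 until its last step.

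**The augmented posterior.** Let $t\in[0,1]^{d\kappa}$ be the cut points of $w=w_{t,v}$, with density $\pi$. Let $v$ be its values, with law $\nu$. Under the joint law $\mathbf P$, draw $C'$, $t$ and $v$ from the prior, and then draw $U_1,\dots,U_n$ i.i.d. from $P=C'[w]$. Write $P_n$ for the empirical measure of the $U_i$, and put
$$Z(R)=\mathbf P(U\in\Omega_R),\qquad\mathbf P_R=\mathbf P(\cdot\mid U\in\Omega_R).$$
Under $\mathbf P_R$, the copula $C=\operatorname{Cop}(P)$ is a posterior draw. We always have $dP/dC'\le e^{2\eta}$.

Each $\log v_B$ has a unimodal density with mode $0$ and support in $[-1,1]$. Hence
$$\nu(|\log v_B|\le n^{-2}\text{ for all values})\ge n^{-4D}.\tag{2}$$

We will also use the following fact. If $\mu$ is flat Dirichlet on $\ell$ cells, $\mu^0$ is a probability vector and $0<\tau<1$, then
$$\Pr\{\mu_B\ge(1-\tau)\mu_B^0\text{ for all }B\}=\tau^{\ell-1}.\tag{3}$$
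Indeed, the event is a translate of the simplex scaled by $\tau$.

### B.2 Regularity of the Tree under the Posterior

**Lemma 2.** For every $R$, with $\mathbf P_R$-probability at least $1-1/n$, every level-$M$ cut point is within $2^{-M}$ of its nominal position $i2^{-M}$, and every level-$M$ value has $|\log v_B|\le\eta_M/2$.

*Proof.* Put $Z_1=\int L_R\,d\Pi_1>0$. On the event in (2), $L_R(C'[w])\ge e^{-4M/n}L_R(C')$. Thus $Z(R)\ge e^{-1}n^{-4D}Z_1$.

Let $(n_B)$ be counts on $D$ cells summing to $n$, and let $\mu$ be flat Dirichlet. For any probability vector $p$,
$$\mathrm E\prod_B\mu_B^{n_B}=\binom{n+D-1}{D-1}^{-1}\frac{\prod_Bn_B!}{n!}\ge(n+1)^{-D}\prod_Bp_B^{n_B}.$$
Apply this to the grid formed by all the cut points $t$, with $p_B=P(B)$. Since $w$ is constant on its cells,
$$L_R(C'[w_{t,v}])\le(n+1)^D\,\mathrm E_\mu L_R\Big(\sum_B\mu_BC'(\cdot\mid B)\Big).$$
The last expectation, integrated over Lebesgue measure in $t$, is $\mathcal K_kL_R(C')$ for $k=(\kappa+1,\dots,\kappa+1)$. By Proposition 1, its $\Pi_1$-integral is at most $(8d)^DZ_1$. So any event $\mathcal E$ concerning $(t,v)$, with sections $\mathcal E_t$, satisfies
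$$\mathbf P_R(\mathcal E)\le n^{6D}\sup_t\pi(t)\,\nu(\mathcal E_t).$$

Each cut point has density at most $2\gamma_m\exp(-\gamma_m|t-i2^{-m}|)$. Thus $\pi\le n^D$ everywhere, and $\pi\le n^D\exp(-\gamma_M2^{-M})$ if a level-$M$ cut point is displaced by more than $2^{-M}$. The gamma Chernoff bound gives $\nu(|\log v_B|>\eta_M/2)\le4\exp(-\alpha_M^{1/2}/12)$ at level $M$. The failure probability is therefore at most
$$n^{7D}\big\{e^{-\gamma_M2^{-M}}+4\cdot2^{Md}e^{-\alpha_M^{1/2}/12}\big\}\le1/n.\qquad∎$$

### B.3 Agreement on All Boxes

**Lemma 3.** For every $R$, with $\mathbf P_R$-probability at least $1-1/n$, all boxes $A$ satisfy
$$|P_n(A)-P(A)|\le K\Big(\sqrt{P(A)\log n/n}+n^{-3/4}\log n\Big).$$

*Proof. Step 1: inserting a round before the tree.* Put
$$\Psi(C')=\iint L_R(C'[w_{t,v}])\,\pi(t)\,dt\,\nu(dv),$$
so that $Z(R)=\int\Psi\,d\Pi_1$. A round of shape $k=(3,\dots,3)$ sends $C'$ to $\tilde C=\operatorname{Cop}(C'[g])$, where $g=\mu_B/C'(B)$ on the cell $B$.

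Suppose $g\ge1-\rho$, with $\rho=2n^{-1/4}$, and let $F=F_{C'[g]}$. Then $F_j'\ge1-\rho$, which implies $\|F-\mathrm{id}\|_\infty\le\rho$.

In the integral defining $\Psi(\tilde C)$, write the cut points as $F(t)$, where $F_j$ acts on each cut point of axis $j$. The density of $t$ is then at least
$$\pi(t)\,e^{-d\kappa\gamma_{2M}\rho}(1-\rho)^{d\kappa}\ge\pi(t)/2.$$
Since $w_{F(t),v}\circ F=w_{t,v}$, the measure $\tilde C[w_{F(t),v}]$ is the image under $F$ of $C'[gw_{t,v}]=P[g]$. Its rank likelihood is therefore
$$L_R(P[g])=\int_{\Omega_R}\prod_i\frac{g(U_i)}{P(g)}\,dP^n.$$
Proposition 1, divided by $Z(R)$, now gives
$$\mathbf E_R\,\mathrm E_g\Big[1\{g\ge1-\rho\}\prod_i\frac{g(U_i)}{P(g)}\Big]\le\frac2{\lambda_k},\tag{4}$$
where $\mathrm E_g$ averages over the inserted round.

*Step 2: a lower bound on the inner expectation.* Fix $(C',t,v,U)$, a box $A$, and $|\theta|\le n^{-1/4}$. With probability at least $n^{-2d}$, the inserted grid has a union of cells $A'$ such that
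$$\theta P_n(A')\ge\theta P_n(A),\qquad|P(A')-P(A)|\le K/n.\tag{5}$$
For $\theta\ge0$, require a cut point within $1/n$ outside each endpoint of $A$. An endpoint within $1/n$ of the corresponding face of $I$ is moved to that face instead. For $\theta<0$, require a cut point within $1/n$ inside each endpoint, or take $A'=\emptyset$ if a side of $A$ has length at most $2/n$. The second part of (5) holds because $C'$ has uniform marginals and $dP/dC'\le e^{2\eta}$.

Let $g_0=e^{\theta1_{A'}}/C'(e^{\theta1_{A'}})$, so that $g_0\ge e^{-|\theta|}$. By (3), with conditional probability $n^{-(3^d-1)}$ we have $g\ge(1-1/n)g_0\ge1-\rho$. On this event, $g-(1-1/n)g_0$ is nonnegative with $C'$-integral $1/n$. Hence $P(g)\le P(g_0)+e^{2\eta}/n$.

Using $\log P(e^{\theta1_{A'}})\le(\theta+\theta^2)P(A')$ and (5), we obtain
$$\prod_i\frac{g(U_i)}{P(g)}\ge\frac1K\prod_i\frac{g_0(U_i)}{P(g_0)}\ge\frac1K\exp\{n\theta(P_n-P)(A)-n\theta^2P(A)\}.$$

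*Step 3: conclusion.* Step 2 bounds the same inner expectation for every $A$ and $\theta$. Thus (4) yields
$$\mathbf E_R\sup_{A,\ |\theta|\le n^{-1/4}}\exp\{n\theta(P_n-P)(A)-n\theta^2P(A)\}\le Kn^{2d+3^d-1}.$$
By Markov's inequality, all the exponents are at most $K\log n$ with probability at least $1-1/n$. Take $\theta=\pm\min\{n^{-1/4},\sqrt{\log n/(nP(A))}\}$. ∎

### B.4 Proof of Theorem 1

*Step 1: a gamma representation.* Let $B$ range over the level-$M$ cells. Put $\alpha=\alpha_M$, $n_B=nP_n(B)$ and $q_B=C'(1_Bw/w_M)$. Given everything else, the level-$M$ values have density proportional to
$$\Big(\sum_Bq_Bv_B\Big)^{-n}\prod_Bv_B^{\alpha+n_B-1}e^{-\alpha v_B}1\{|\log v_B|\le\eta_M\}.$$
Draw $\xi$ from the gamma law with shape $n$ and rate $\sum_Bq_Bv_B$. Let $\mathcal F$ be generated by $\xi$, $C'$, $t$, $U$ and the values at the other levels. Given $\mathcal F$, the $v_B$ are independent gamma variables with shape $\alpha+n_B$ and rate $\alpha+\xi q_B$, conditioned on $|\log v_B|\le\eta_M$.

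Let $p_B=\mathbf P_R(|\log v_B|>\eta_M/2\mid\mathcal F)$. We claim that removing the conditioning changes the law of $v_B$ by at most $9p_B$ in total variation. We may assume $p_B\le1/9$.

Let $a_l$ be the unconditioned probability that $\log v_B\in[l\eta_M/2,(l+1)\eta_M/2)$. The logarithm of a gamma variable has a log-concave density, so the sequence $(a_l)$ is log-concave. Our assumption gives $\max(a_{-1},a_0)\ge4(a_{-2}+a_1)$. Hence $a_{l+1}/a_l\le1/2$ for $l\ge0$, and $\sum_{l\ge2}a_l\le a_1$. Likewise $\sum_{l\le-3}a_l\le a_{-2}$. The excluded mass is thus at most $a_{-2}+a_1\le p_B$, proving the claim.

By Lemma 2, $\mathbf E_Rp_B\le1/n$. We can therefore construct standard exponentials $E_i$ and $\text{Gamma}(\alpha,1)$ variables $G_B$, all independent given $\mathcal F$, such that
$$\xi q_Bv_B=\sum_{i:U_i\in B}E_i+G_B-\alpha v_B\quad\text{for all }B,\tag{6}$$
except with probability at most $9\cdot2^{Md}/n$.

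Set $W_i=E_i/\sum_lE_l$ and $P^*=\sum_iW_i\delta_{U_i}$. Let $C^*$ be the Bayesian bootstrap copula with these weights. Since $U$ has ranks $R$, we have $P^*([0,x])=C^*(F_{P^*}(x))$.

*Step 2: unions of cells.* The mean of $\sum_B|G_B-\alpha v_B|$ is at most $4\alpha2^{Md}=n^{o(1)}$. Except with probability $n^{-2/5+o(1)}$, this sum is at most $n^{2/5}$ and $\sum_iE_i\ge n/2$. Since $P(B)\propto q_Bv_B$, normalizing (6) gives
$$\sum_B|P(B)-P^*(B)|\le4n^{-3/5}.\tag{7}$$

*Step 3: the remaining boxes.* Boxes pick out at most $(n+1)^{2d}$ subsets of the $U_i$. Bernstein's inequality for the $E_i$ shows that, except with probability $K/n$,
$$|P^*(A)-P_n(A)|\le K\Big(\sqrt{P_n(A)\log n/n}+\log n/n\Big)\quad\text{for all boxes }A.\tag{8}$$

On the event of Lemma 2, the level-$M$ intervals have length at most $3\cdot2^{-M}$. Each $[0,x]$ is a disjoint union of level-$M$ cells and at most $d$ boxes, each lying in a slab of at most that width. Such a box has $P(A)\le K(\log n)^{-3}$. Lemma 3 and (8) then give
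$$|P(A)-P^*(A)|\le K/(\sqrt n\log n).$$
Together with (7), this bounds $\|P-P^*\|_\infty$ by $K/(\sqrt n\log n)$. Lemma 1(a) transfers the bound to the copulas. The exceptional probabilities, including the one from truncation, sum to $n^{-2/5+o(1)}\le n^{-1/3}$. ∎

### B.5 Proofs of Theorem 2 and Proposition 3

Let $V_i^0\sim C_0$ be the observations transformed by their true marginals. Define $H_n$ and $H_n^*$ from them. Then
$$\|\hat C_n-\Phi(H_n)\|_\infty\le d/n,\qquad\|C^*-\Phi(H_n^*)\|_\infty\le d\max_iW_i=O_P(\log n/n).$$
By (A4) and (A5), $\sqrt n(C^*-\hat C_n)$ converges conditionally to $\mathbb G$. Theorem 1 lets us replace $C^*$ by $C$.

The supremum norm of a nonzero centered continuous Gaussian process has a continuous distribution function, strictly increasing on $(0,\infty)$. So $\sqrt n\,q_n$ converges in probability to its $p$-quantile. Coverage follows because $\sqrt n(\hat C_n-C_0)$ also converges to $\mathbb G$. This proves Theorem 2.

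For Proposition 3, fix any rank matrix and consider the weighted and unweighted empirical measures of the points $R_i/n$. The maximal inequality for Vapnik–Chervonenkis classes gives
$$\mathrm E\sup_x\Big|\sum_i(E_i-1)1\{R_i/n\le x\}\Big|\le K\sqrt n.$$
Argue as in Lemma 1(a) on the lattice of mesh $1/n$, and use Lipschitz continuity between lattice points. This shows that $\sqrt n\|C^*-\hat C_n\|_\infty$ is tight, uniformly in $R$. By Theorem 1, so is $\sqrt n\|C-\hat C_n\|_\infty$ under the posterior.

The extended rank posterior is a mixture of $\Pi(\cdot\mid R)$ over the matrices $R$ compatible with the data. For each of them, $\hat C_n$ evaluated at the empirical marginals equals the empirical distribution function of the $X_i$. That function and its marginals are within $O_P(n^{-1/2})$ of the truth, uniformly in $H$. The Lipschitz property of $C$ finishes the proof. ∎

### B.6 Proof of Theorem 3

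Drop the index $n$ from $f,h,N,b$ and $\varepsilon$, and take $b=0$ if $N=0$. Put $s=\lceil n\varepsilon^2(\log n)^{6d+2}\rceil$. We may assume $s\le n$, since otherwise the claim is trivial. Here $O(\cdot)$ constants, and how large $n$ must be, may depend on $r_0$ and $\Lambda$.

We may postpone all normalizations of marginals to the end. Start from $Q_0$ with density proportional to $g$ in Definition 4. In round $i$, draw the cut points from the marginals of $Q_{i-1}$ and put $Q_i=\sum_B\mu_BQ_{i-1}(\cdot\mid B)$. After the last round, multiply by $w$ composed with the current marginal warp, obtaining a probability measure $Q$. By induction on the rounds, this generates the same prior, with $C=\operatorname{Cop}(Q)$.

*Step 1: prior mass.* Require $g$ to have type $(r_0,J_n)$, with coefficients within factors $e^{\pm n^{-2}}$ of those of $g_n$. This has probability at least $\exp\{-O(J_n^d\log n)\}$.

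Let $\zeta=n^{-3}e^{-2b}$. Discard the boxes of $h$ that have a side shorter than $5\zeta$. For each remaining $A_i$, require a round of shape $(3,\dots,3)$ with a cut point between $\zeta$ and $2\zeta$ inside each endpoint. Its central cell $A_i'$ lies in $A_i$, and all its cells have sides at least $\zeta$. Let $\mu^0$ be the cell masses of $Q_{i-1}[e^{\theta_i1_{A_i'}}]$. Require also $\mu\ge(1-\tau)\mu^0$, where $\tau=\zeta^{d+2}/2$.

We claim that the log density of $Q_i$ equals
$$\log g_n+\sum_{l\le i}\theta_l1_{A_l'}+\text{constant},$$
up to an error of at most $n^{-2}+i\zeta$. If this holds for $i-1$, then $Q_{i-1}$ and its tilt have densities at least $\Lambda^{-2}e^{-2b-1}\ge\zeta$. Hence $\mu_B^0\ge\zeta^{d+1}$. Our requirement implies $\mu_B\le\mu_B^0+\tau$, so $|\log(\mu_B/\mu_B^0)|\le\zeta$. This proves the claim. The density bound and (3) also show that each required round has conditional probability at least $\zeta^K$.

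Finally, require the rounds to stop and the event in (2) to occur. The whole event $\mathcal E$ has prior probability $e^{-o(s)}$. On it, $Q$ has density $q\propto g_ne^{h'+\chi}$, where $h'=\sum_i\theta_i1_{A_i'}$ and $\|\chi\|_\infty\le1/n$.

The functions $h$ and $h'$ differ only on slabs of total width at most $5dN\zeta$. This bounds both their Lebesgue measure and their $C_0$-measure. Therefore
$$\mathrm{KL}(c_0\|q)\le\mathrm{KL}(c_0\|f)+2/n+5dN\zeta(2b+\Lambda^2e^{2b})\le\varepsilon^2+O(1/n).$$

*Step 2: from prior to posterior probabilities.* Apply Jensen's inequality to the prior conditioned on $\mathcal E$. Since passing to ranks decreases Kullback–Leibler divergence,
$$\mathrm E_0\log\{L_R(C_0)/Z(R)\}=o(s).$$
The negative part of this logarithm has mean at most one. By Markov's inequality, $Z(R)\ge e^{-s}L_R(C_0)$ with probability tending to one. For any event $\mathcal A$,
$$\mathrm E_0\big[\mathbf P_R(\mathcal A)\,1\{Z(R)\ge e^{-s}L_R(C_0)\}\big]\le e^s\sum_RZ(R)\mathbf P_R(\mathcal A)=e^s\,\mathbf P(\mathcal A).$$
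Events of $\mathbf P$-probability at most $Ke^{-2s}$ are therefore negligible under the posterior.

Let $S$ be the total number of cells in all rounds. By (1), $\mathbf E\,2^S\le2$. With Definition 4, this allows us to assume
$$S\le3s,\qquad J^d\le3s,\qquad r\le2\log n.$$

*Step 3: a class of test sets.* Call a function an *$m$-box product* if it has the form $\prod_{i\le m}a_i^{1_{A_i}}$, with real $a_i$, boxes $A_i$ and $0^0=1$. This class is invariant under warps. It contains every function that is constant on each of $m$ boxes partitioning $I$. The density of $Q$ is $\sigma g$, where $\sigma$ is a $6s$-box product.

Write $F=F_Q$. Take the endpoints of the boxes of $\sigma$ and the cubes of $g$, and map them by $F$. Add the endpoints of the boxes and cubes of $f$. This gives a grid $\Gamma$ with at most $Ks$ intervals per axis. On each cell $f$ is a polynomial. On its preimage under $F$, the function $\sigma$ is constant, and $g$ and the $F_j$ are polynomials.

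Let $A=\{c>f\}$. Given a number $\delta_\Delta\in[0,|\Delta|]$ for each interval $\Delta$ of $\Gamma$, define an enlargement $\tilde A$ cell by cell. In the cell $\prod_j\Delta_j$, it consists of the points that are within $\delta_{\Delta_j}$, in each coordinate $j$, of some point of $A$ in that cell.

Let $T$ be any warp that is linear on the intervals of $\Gamma$. A point $y$ in the image of a cell $B$ belongs to $T\tilde A$ exactly when there are $u\in B$ and $x\in F^{-1}B$ with
$$T(u)=y,\qquad|u_j-F_j(x_j)|\le\delta_{\Delta_j}\ \text{ for all }j,\qquad\sigma g(x)>f(F(x))\prod_jF_j'(x_j).\tag{9}$$

Pad all polynomials to the largest allowed degree. Then (9) is one fixed existential formula with $2d$ quantified variables and at most $K$ polynomials, of degree at most $(\log n)^K$. Its free variables are $y$ and a vector $z$ of at most $(\log n)^K$ local parameters. These are the coefficients of $g,g_n,F_j,T_j$, the values of $\sigma$ and $f/g_n$, the interval endpoints, and the $\delta_{\Delta_j}$. As a function of $y$, each coordinate of $z$ is a $Ks$-box product.

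Let $\mathcal S$ consist of all sets defined by this formula when the coordinates of $z$ are arbitrary $Ks$-box products. Add all unions of at most $Ks$ parallel slabs. This class is nonrandom, and it contains $A$ and $T\tilde A$.

To count the subsets of $2n$ points that $\mathcal S$ picks out, first fix which points lie in which boxes. There are at most $\exp\{s(\log n)^K\}$ ways to do this. By (A2), all memberships are then determined by the signs of at most $\exp\{(\log n)^K\}$ polynomials in the factors $a_i$. Both their degree and the number of factors are at most $s(\log n)^K$. By (A3), the total count is at most $\exp\{s(\log n)^K\}$.

By (A1), there is thus $\rho=\sqrt{s/n}\,(\log n)^K$ such that any i.i.d. $n$-sample deviates by at most $\rho$ on $\mathcal S$, except with probability $e^{-2s}$. We may assume this for the true sample $V_i^0\sim C_0$. By Step 2, we may also assume it for the latent sample $V_i=F_P(U_i)$, which under $\mathbf P$ is conditionally i.i.d. from $C$.

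*Step 4: aligning the two samples.* Under $\mathbf P_R$ the two samples have the same ranks. So some warp $T^0$ satisfies $T^0(V_i)=V_i^0$ for all $i$. Their empirical marginals are within $K\sqrt{\log n/n}$ of the identity, by Lemma 3 for $V$ and the Dvoretzky–Kiefer–Wolfowitz inequality for $V^0$. Hence
$$\|T^0-\mathrm{id}\|_\infty\le\delta:=K\sqrt{\log n/n}.$$
Let $T$ interpolate $T^0$ linearly on the intervals of $\Gamma$. Then also $\|T-\mathrm{id}\|_\infty\le\delta$.

For an interval $\Delta$ on axis $j$ with left endpoint $a$, put
$$e_\Delta=\sup_{u\in\Delta}|T_j^0(u)-T_j^0(a)-(u-a)|.$$
A union of at most $Ks$ intervals contains as many latent points as its image under $T_j^0$ contains true points. Both $C$ and $C_0$ have uniform marginals, so the two lengths differ by at most $2\rho$. Choose a maximizing subinterval $[a,u]$ in the closure of each $\Delta$, and separate them by the sign of the discrepancy. This gives $\sum_\Delta e_\Delta\le4\rho$ on each axis.

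Now set $\delta_\Delta=\sup_{u\in\Delta}|T_j^{-1}T_j^0(u)-u|$. Since $\big||T_j\Delta|-|\Delta|\big|\le e_\Delta$, we have $\delta_\Delta\le\min(2e_\Delta,|\Delta|)$. Thus on each axis
$$\|T_j'-1\|_1\le4\rho,\qquad\sum_\Delta\delta_\Delta\le8\rho.\tag{10}$$

With these choices, $V_i\in A$ implies $V_i^0\in T\tilde A$. Step 3 and Lemma 1(b) give
$$C(A)\le C_0(T\tilde A)+2\rho\le C_0(\tilde A)+\omega(\delta)+K\rho.\tag{11}$$

*Step 5: the cost of enlargement.* Within a cell $B$, enlarge $A$ one axis at a time. Each intermediate set has the form (9) with $T=\mathrm{id}$. By (A2) with one free variable, it meets each axis-parallel line in at most $(\log n)^K$ intervals. Fubini's theorem gives
$$\operatorname{vol}\{(\tilde A\setminus A)\cap B\}\le(\log n)^K\operatorname{vol}(B)\sum_j\delta_{\Delta_j}/|\Delta_j|.$$

On $B$, the density $f$ varies by a factor of at most $\Lambda^2$. Each marginal of $f$ is within $\|f-c_0\|_1$ of the uniform density in $L_1$. Summing over cells and using (10),
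$$\int_{\tilde A\setminus A}f\le(\log n)^K(\rho+\|f-c_0\|_1).$$
Pinsker's inequality gives $\|f-c_0\|_1\le\sqrt2\,\varepsilon$. Since $\|c-f\|_1=2\{C(A)-\int_Af\}$, (11) yields
$$\|c-c_0\|_1\le\varepsilon(\log n)^K+2\omega(\delta).$$

*Step 6: restoring the omitted levels.* The untruncated copula is the copula of a measure whose density relative to $C$ lies within $e^{\pm2n^{-2}}$. That measure is within $Kn^{-2}$ of $C$ in $L_1$, and its marginals are within $Kn^{-2}$ of the identity. Lemma 1(c) completes the proof. ∎

### B.7 Proof of Proposition 2

1. Take $h_n=0$, $r_0=\lceil\beta\rceil-1$ and $J_n\asymp n^{1/(2\beta+d)}$. On each cube, let $g_n$ be the Taylor polynomial of $c_0$ of order $r_0$ at the center. Its Bernstein coefficients are within $O(1/J_n)$ of the value of $c_0$ there, so they lie in a fixed interval $[1/\Lambda,\Lambda]$.

   Since $\|g_n-c_0\|_\infty=O(J_n^{-\beta})$, we have $\mathrm{KL}(c_0\|f_n)=O(J_n^{-2\beta})$ and $\varepsilon_n=O(n^{-\beta/(2\beta+d)})$. Also $\omega(\delta)=O(\delta^{\min(\beta,1)})$. This term is negligible because $\min(\beta,1)/2>\beta/(2\beta+d)$.

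2. Write $\lesssim$ for inequality up to constants and powers of $\log n$. Rescale the cube $\|y\|_\infty\le\log n$ to $I$. The mixed derivatives of $\psi$ are then $\lesssim1$.

   In its tensor Haar expansion, the component of level $l\in\{0,1,\dots\}^d$ is constant on $2^{\sum l_j}$ disjoint boxes. Each value is bounded by an averaged mixed difference with steps $2^{-l_j}$ in the coordinates with $l_j\ge1$. It is therefore $\lesssim2^{-\sum l_j}$.

   Let $h_n$ be the sum of the components with $2^{\sum l_j}\le n^{1/3}$, set to zero outside the cube, and let $g_n=1$. Boxes in $y$ are boxes in $u$. Thus $N_n\lesssim n^{1/3}$, $b_n\lesssim1$, and $|h_n-\log c_0|\lesssim n^{-1/3}$ on the cube. Now
   $$\mathrm{KL}(c_0\|f_n)\le\int\{c_0(\log c_0-h_n)+e^{h_n}-c_0\}.$$
   The cube contributes $\lesssim n^{-2/3}$. Its complement contributes $\lesssim1/n$, because $\psi$ grows polynomially and each $y_j$ is logistic under both $C_0$ and Lebesgue measure. Hence $\varepsilon_n\lesssim n^{-1/3}$.

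   Let $\delta=K\sqrt{\log n/n}$. The points within $2\delta$ of the boundary of $I$ have $C_0$-mass at most $4d\delta$. At any other $u$, and for $\|v-u\|_\infty\le\delta$,
   $$(c_0(u)-c_0(v))_+\lesssim c_0(u)\sum_j\frac\delta{\min(u_j,1-u_j)}.$$
   Integrating with the uniform marginals gives $\omega(\delta)\lesssim n^{-1/2}$.

   It remains to check the examples.

   - For a Gaussian copula, $\psi$ is quadratic in the normal scores, which have bounded derivatives in $y_j$.
   - For a Student's t copula, the marginal quantiles satisfy $dx_j/dy_j=O(1+|x_j|)$. The derivatives of order $m\ge1$ of $\log(1+x^\top\Sigma^{-1}x/\nu)$ are $O((1+\|x\|)^{-m})$, and the marginal terms behave in the same way.
   - For a Clayton copula, $\psi$ is affine in the $\log u_j$ and in $\log(\sum_ju_j^{-\theta}-d+1)$. The argument of the last logarithm dominates each $u_j^{-\theta}$, so the mixed derivatives in $y$ are bounded. ∎
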